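# Recovering a Standard Quadratic Optimization Problem from its Rotated Quartic Formulation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Squaring the variables turns a standard quadratic optimization problem (StQP) into a quartic problem over the unit sphere. Unlike the simplex, the sphere has no preferred axes, so we ask how much of the StQP survives an unknown orthogonal change of variables. We show that two StQPs have the same quartic formulation, up to such a change, if and only if they differ by a permutation and by one explicit operation on disjoint pairs of interchangeable variables. For an arbitrary quartic form with rational coefficients, we decide in deterministic polynomial time whether it comes from an StQP in this way, and we recover that StQP. The algorithm finds all reflection symmetries of a rational form of any fixed degree, with no genericity assumption. For the quartic formulation of the maximum clique problem, uniqueness is also stable: the squared distance between two quartics modulo orthogonal transformations equals the edit distance of their graphs, up to factors independent of the dimension. For general matrices, such a dimension-free comparison fails.

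**Key words:** graph isomorphism, homogeneous optimization, max clique, orthogonal equivalence, reflection symmetry, standard quadratic optimization

## 1. Introduction and Preliminaries

### 1.1. STANDARD QUADRATIC PROBLEMS AND THEIR QUARTIC FORMULATION

Let $A=[a_{ij}]$ be a real symmetric $n\times n$ matrix, $e$ the all-ones vector, and $e_1,\dots,e_n$ the standard basis. Bomze and Palagi [4] substitute $y_i=x_i^2$ in the StQP

$$\min\{\tfrac12 y^\top Ay:\ e^\top y=1,\ y\ge 0\} \tag{1}$$

and study the resulting problem

$$\min\Big\{f_A(x)=\tfrac12\sum_{i,j}a_{ij}x_i^2x_j^2:\ \|x\|=1\Big\} \tag{2}$$

as a special homogeneous program over the sphere. Their optimality conditions for such programs, and their penalty function, involve only the objective and the Euclidean norm. The coordinate axes, which carry all the combinatorics of (1), play no role in them.

Call forms $f$ and $g$ *congruent* if $f\circ U=g$ for some orthogonal matrix $U$. Our question is whether (1) can be recovered from a form congruent to $f_A$.

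In degree two, the spectral theorem gives the answer. Every quadratic form over the sphere is a linear program over the simplex in disguise, and this program is unique up to a permutation, computable, and stable under perturbation. Levin, Kileel and Boumal [12] use this hidden program as a motivating example. We treat uniqueness, computation and stability in degree four in Sections 2, 3 and 4, and apply the results to graphs in Section 5.

Later work on squared variables [9, 12, 13] compares optimality conditions for a given parametrization. The inverse problem is understood for diagonal $A$, which corresponds to orthogonally decomposable tensors [5]. For $n=3$, symmetry planes of fourth-order tensors are a classical topic in elasticity [7].

For general polynomials, Helmer, Hong and Hong [10] find congruences from the eigenvectors of a symmetric matrix attached equivariantly to the polynomial. If $A$ comes from a vertex-transitive graph, such as the Hamming and Johnson instances in [4], every such matrix is a multiple of the identity and reveals no axes. Our algorithm covers these cases as well. I am not aware of an earlier classification or polynomial-time recognition algorithm for the full class (2).

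### 1.2. MIRRORS AND FRAMES

Let $f$ be a real form of degree $k\ge2$. A *symmetry* of $f$ is an orthogonal $U$ with $f\circ U=f$. A unit vector $v$ is a *mirror* if $I-2vv^\top$ is a symmetry. Symmetries map mirrors to mirrors.

A *frame* is an orthonormal basis of mirrors. For a quartic $f$, we have $f\circ U=f_A$ for some $A$ exactly when the columns of $U$ form a frame.

We write $\partial_vf=v^\top\nabla f$. Rotations of a plane are understood to fix its orthogonal complement. For independent $u$ and $v$, all rotations of their plane are symmetries if and only if

$$(v^\top x)\,\partial_uf(x)=(u^\top x)\,\partial_vf(x)\quad\text{for all }x, \tag{3}$$

because the vector field $(v^\top x)u-(u^\top x)v$ generates these rotations. The next lemma is the usual dihedral argument from the theory of reflection groups [11].

**LEMMA 1.** *Let $u,v$ be mirrors of $f$ whose lines enclose an angle $\theta\in(0,\pi/2)$.*

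*(a) If $j\theta\notin\pi\mathbb Z$ for $j=1,\dots,k$, then all rotations of the plane of $u$ and $v$ are symmetries.*

*(b) If $k=4$ and $\theta\ne\pi/4$, then some rotation of this plane is a symmetry and maps $u$ to $\pm v$.*

*Proof.* Let $R_\phi$ be the rotation of the plane by $\phi$. The two products of the two reflections are $R_{\pm2\theta}$. So for each $x$, the function $\phi\mapsto f(R_\phi x)$ is a trigonometric polynomial of degree at most $k$ with period $2\theta$. Its $j$-th harmonic vanishes unless $j\theta\in\pi\mathbb Z$. This proves (a), and also (b) for $\theta\neq\pi/3$. For $\theta=\pi/3$, one of $R_{\pm2\theta}$ maps $u$ to $\pm v$. □

## 2. StQPs with the Same Quartic Formulation

### 2.1. TWIN EXCHANGES

Indices $i\ne j$ are *twins* of $A$ if $a_{ii}=a_{jj}$ and $a_{il}=a_{jl}$ for all $l\notin\{i,j\}$. The *exchange* at a pair of twins replaces their principal $2\times2$ block according to

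$$\begin{bmatrix}d&p\\p&d\end{bmatrix}\longmapsto\frac12\begin{bmatrix}d+p&3d-p\\3d-p&d+p\end{bmatrix} \tag{4}$$

and leaves all other entries unchanged.

**THEOREM 2.** *Let $A,B$ be symmetric $n\times n$ matrices. The forms $f_A$ and $f_B$ are congruent if and only if $B$ arises from $A$ by exchanges at disjoint pairs of twins, followed by a simultaneous permutation of rows and columns.*

*Proof.* (⇐) If $i,j$ are twins, then $f_A-(p-d)x_i^2x_j^2$ depends on $x_i,x_j$ only through $x_i^2+x_j^2$. A rotation of this coordinate plane by $\pi/4$ replaces $x_i^2x_j^2$ with $\frac14(x_i^2-x_j^2)^2$, which gives (4).

(⇒) Among all orthogonal $U$ with $f_A\circ U=f_B$, choose one with as many columns of the form $\pm e_l$ as possible. Call these columns trivial.

Let $u$ be a nontrivial column, and let $u_i\neq0$. Both $u$ and $e_i$ are mirrors of $f_A$, and both are orthogonal to all trivial columns. If their angle differed from $\pi/4$, Lemma 1(b) would give a symmetry $R$ of $f_A$ that fixes the trivial columns and maps $u$ to $\pm e_i$. Then $RU$ would contradict the choice of $U$.

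Hence every nontrivial column has the form $(\pm e_i\pm e_j)/\sqrt2$. The corresponding reflection swaps $x_i$ and $x_j$ up to signs, so $i$ and $j$ are twins.

As the rows of $U$ have unit length, each index occurring in a nontrivial column occurs in exactly two columns. The supports of two orthogonal columns cannot share exactly one index. So, up to the order and signs of its columns, $U$ is a product of rotations by $\pi/4$ at disjoint pairs of twins. □

**COROLLARY 3.** *Up to permutation, the following hold.*

*(a) At most $2^{\lfloor n/2\rfloor}$ matrices $B$ have $f_B$ congruent to $f_A$, and this bound is attained.*

*(b) Exactly one of them, denoted by $A^\flat$, has the smallest trace.*

*(c) If all diagonal entries of $A$ equal $\gamma$, then $A$ is the only one of them with this property.*

*Proof.* Two indices are twins exactly when their transposition preserves $A$. So the indices split into classes of mutual twins, and all permutations within classes preserve $A$. The outcome of disjoint exchanges therefore depends, up to permutation, only on the number of pairs chosen in each class. A class of size $m$ offers $\lfloor m/2\rfloor+1\le2^{\lfloor m/2\rfloor}$ choices. For $A=\operatorname{diag}(1,1,2,2,3,3,\dots)$, different choices produce different sets of nonzero off-diagonal entries. This proves (a).

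An exchange adds $p-d$ to the trace, and does nothing if $p=d$. So $A^\flat$ is obtained by exchanging as many pairs as possible in the classes with $p<d$, and none elsewhere. This proves (b). Finally, (4) preserves the diagonal only if $p=d$, which gives (c). □

### 2.2. EXAMPLES

**EXAMPLE 1.** Let $n$ be even and $A=I$. Then (1) is strictly convex, and the minimizers of (2) are the $2^n$ points $(\pm1,\dots,\pm1)/\sqrt n$. Exchanging $n/2$ pairs gives the block-diagonal matrix $B$ with blocks

$$\frac12\begin{bmatrix}1&3\\3&1\end{bmatrix}.$$

In the new coordinates, each minimizer has one nonzero entry in each pair. Thus the StQP for $B$ has $2^{n/2}$ isolated global minimizers, although it shares its quartic formulation with a strictly convex problem.

**EXAMPLE 2.** Theorem 2 provides one congruence of a simple shape, but there may be others. Let

$$A=\begin{bmatrix}0&p&q&r\\p&0&r&q\\q&r&0&p\\r&q&p&0\end{bmatrix},\qquad p+q+r=0,\qquad v=\tfrac12e .$$

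Then $\partial_vf_A=(e^\top x)\sum_{i<j}a_{ij}x_ix_j$ and $\nabla f_A(v)=0$. For $x\perp v$, these identities remove the linear and the cubic term of $t\mapsto f_A(x+tv)$. Hence the dense matrix $I-\frac12ee^\top$ is a symmetry of $f_A$.

## 3. Recognizing a Quartic Formulation

### 3.1. MIRRORS OF HOMOGENEOUS OBJECTIVES

We return to a general form $f$ of degree $k\ge2$. If $v$ is a mirror, then $\partial_vf$ vanishes on $v^\perp$. Hence $v$ belongs to the linear space

$$V_K=\{v\in\mathbb R^n:\ \partial_vf(x)=(v^\top x)K(x)\ \text{for all }x\} \tag{5}$$

for some form $K$ of degree $k-2$. In Darboux's theory of invariant hypersurfaces [8], $K$ is called a cofactor. Spaces $V_K$ with different $K$ meet only in the origin.

The equations in (5) are bilinear in $(v,K)$. The main step is to reduce the search for $K$ to an eigenvalue problem. Write $K=\sum_\alpha K_\alpha x^\alpha$, and let $\mathbf m(v)$ be the vector of the $D=\binom{n+k-2}{k-1}$ monomials of degree $k-1$ in $v$.

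**PROPOSITION 4.** *There are explicit $D\times D$ matrices $L_\alpha$, $|\alpha|=k-2$, whose entries are rational linear combinations of the coefficients of $f$, such that*

$$L_\alpha\mathbf m(v)=K_\alpha\mathbf m(v)\quad\text{for every }K\text{ and every }v\in V_K. \tag{6}$$

*In particular, $V_K\ne\{0\}$ for at most $D$ forms $K$.*

*Proof.* Expand

$$\partial_vf(x+sz)=\sum_{j=0}^{k-1}c_js^j,\qquad K(x+sz)=\sum_{j=0}^{k-2}\kappa_js^j,$$

and put $\kappa_{k-1}=0$. Each $c_j$ is a polynomial in $(v,x,z)$ that is linear in $v$ and determined by $f$. For $v\in V_K$ and $j\geq1$ we have $c_j=(v^\top x)\kappa_j+(v^\top z)\kappa_{j-1}$. The following sum therefore telescopes:

$$\sum_{j=1}^{k-1}(-v^\top x)^{j-1}(v^\top z)^{k-1-j}c_j=K(x)\,(v^\top z)^{k-1}. \tag{7}$$

The left-hand side does not involve $K$, and it is homogeneous of degree $k-1$ in $v$. Compare the coefficients of $x^\alpha z^\beta$ and divide by the multinomial coefficient $\binom{k-1}{\beta}$. On the right we get $K_\alpha v^\beta$. On the left we get a linear function of $\mathbf m(v)$, which defines row $\beta$ of $L_\alpha$.

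The last claim holds because common eigenvectors with distinct tuples of eigenvalues are linearly independent. □

**LEMMA 5.** *If $\dim V_K\ge2$, then every unit vector of $V_K$ is a mirror, and every mirror outside $V_K$ is orthogonal to $V_K$.*

*Proof.* Any two vectors of $V_K$ satisfy (3). So $f$ is invariant under the special orthogonal group of $V_K$, and it depends on the $V_K$-component of $x$ only through its length. This gives the first claim.

Let $u$ be a mirror not orthogonal to $V_K$. Its angles with the unit vectors of $V_K$ fill an interval of positive length, so Lemma 1(a) applies to $u$ and some $v\in V_K$. Now (3) yields $\partial_uf=(u^\top x)K$, that is, $u\in V_K$. □

### 3.2. ALGORITHMIC ASPECTS

Running times refer to the Turing model. A real algebraic number is given by its minimal polynomial and an isolating interval. We use the standard fact that rational polynomials can be factored, and their real roots isolated, in polynomial time. The same holds for arithmetic, comparison and linear algebra in a field generated by a bounded number of given real algebraic numbers; see [14]. We never form the field generated by all the mirrors together.

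**THEOREM 6.** *Fix $k\ge2$, and let $f$ be a form of degree $k$ in $n$ variables with rational coefficients. The mirrors of $f$ are the unit vectors in a union of at most $D$ spaces $V_K$. These spaces can be computed deterministically in time polynomial in $n$ and the bit size of $f$, each over its own real number field of degree at most $D$.*

*Proof.* Number the matrices in (6) as $L_1,\dots,L_J$. Both $J$ and $D$ are polynomial in $n$.

Following Shemesh [17], let $\mathcal N$ be the largest subspace that is invariant under all $L_j$ and annihilated by all their commutators. It contains every common eigenvector. To compute it, take a maximal independent set of rows of the commutators. Multiply these rows on the right by the $L_j$, keep each product that enlarges the span, and repeat. At most $D$ rows are kept, each of polynomial bit size, and $\mathcal N$ is their common kernel.

On $\mathcal N$ the $L_j$ commute. They are therefore simultaneously triangularizable over $\mathbb C$, with at most $D$ joint eigenvalue tuples $(\lambda_1,\dots,\lambda_J)$. For some $c\in\{1,\dots,JD^2\}$, the numbers $\sum_jc^j\lambda_j$ are distinct for distinct tuples, since each pair of tuples excludes at most $J$ values of $c$.

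For every $c$ in this range, and every real eigenvalue $\lambda$ of $\sum_jc^jL_j$ on $\mathcal N$, compute the eigenspace $\mathcal N_\lambda$. It is invariant under all $L_j$. Record the form $K$ with coefficients

$$K_j=\operatorname{tr}(L_j|_{\mathcal N_\lambda})/\dim\mathcal N_\lambda\ \in\ \mathbb Q(\lambda).$$

When $c$ separates the tuples, each $L_j$ has a single eigenvalue on $\mathcal N_\lambda$. By Proposition 4, the list thus contains every $K$ with $V_K\neq\{0\}$.

For each recorded $K$, solve the linear system (5) over $\mathbb Q(\lambda)$. Keep $V_K$ if its dimension is at least two, or if it is a line whose reflection preserves $f$. Discard repetitions. By Lemma 5, the unit vectors in the remaining spaces are exactly the mirrors. □

It remains to select a frame. No search is needed for this.

**LEMMA 7.** *If a quartic form has a frame, then every orthonormal system of its mirrors extends to a frame.*

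*Proof.* Choose a frame $v_1,\dots,v_n$ sharing as many lines as possible with the given system. Suppose that the line of some member $u$ is not shared. Then $u$, and every $v_i$ not orthogonal to $u$, is orthogonal to all shared lines.

If such a $v_i$ makes an angle other than $\pi/4$ with $u$, Lemma 1(b) moves the frame to one sharing a further line. Otherwise $u=(\pm v_i\pm v_j)/\sqrt2$ for some $i,j$. The reflection belonging to $v_j$ maps $u$ to a mirror $u'\perp u$, and we may replace $v_i,v_j$ with $u,u'$. Both cases contradict maximality. □

**THEOREM 8.** *Given a quartic form $f$ with rational coefficients, one can decide in deterministic polynomial time whether $f$ is congruent to $f_A$ for some real symmetric $A$. If it is, one can compute in polynomial time such an $A$ and an orthogonal $U$ with $f\circ U=f_A$, each entry as a real algebraic number.*

*Proof.* From the spaces of Theorem 6, greedily select a maximal family of pairwise orthogonal ones. Each orthogonality test involves only two number fields. By Lemma 5, all spaces of dimension at least two get selected. Hence orthonormal bases of the selected spaces together form a maximal orthonormal system of mirrors. By Lemma 7, a frame exists if and only if this system has $n$ members.

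In that case, compute an orthogonal basis of each selected space over its own field. Let $v_1,\dots,v_n$ be the resulting vectors, with cofactors $K^{(1)},\dots,K^{(n)}$, and let $U$ have the columns $v_i/\|v_i\|$. Since $\partial f_A/\partial x_i=2x_i\sum_ja_{ij}x_j^2$, we obtain

$$a_{ij}=\frac{K^{(i)}(v_j)}{2\|v_j\|^2},$$

which again involves only two fields. □

So every method for StQPs, including the polynomial-time approximation scheme of [3], becomes available for the quartics that pass this test. The test uses exact arithmetic, and no claim is made about its behaviour on noisy data.

## 4. Rotations versus Permutations: Stability

### 4.1. COMPARING TWO DISTANCES

For a form $g=\sum g_\alpha x^\alpha$ of degree $k$, let $\|g\|^2=\sum g_\alpha^2\,\alpha!/k!$. Thus $\|g\|$ is the Frobenius norm of the symmetric tensor of $g$. It is orthogonally invariant, and

$$\sum_i\|\partial_{u^i}g\|^2=k^2\|g\|^2,\qquad\|\nabla g(u)\|\le\|\partial_ug\| \tag{8}$$

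for every orthonormal basis $u^1,\dots,u^n$ and every unit vector $u$. The inequality holds because $\nabla g(u)$ arises from the tensor of $\partial_ug$ by contractions with $u$. We also have

$$\|f_A\|^2=\frac14\sum_ia_{ii}^2+\frac1{12}\sum_{i\ne j}a_{ij}^2. \tag{9}$$

For symmetric $n\times n$ matrices, define

$$d_O(A,B)=\min_U\|f_A\circ U-f_B\|,\qquad d_\Pi(A,B)=\min_\Pi\|A-\Pi B\Pi^\top\|_F,$$

where $U$ ranges over orthogonal matrices and $\Pi$ over permutation matrices. By (9), $d_O\le\frac12d_\Pi$.

To obtain reverse inequalities, fix an orthogonal $U$ and put

$$g=f_A\circ U-f_B,\qquad\varepsilon=\|g\|,\qquad P_{ik}=U_{ik}^2,\qquad\delta^2=\sum_{i,j,k,l}P_{ik}P_{jl}(a_{ij}-b_{kl})^2 .$$

The matrix $P$ is doubly stochastic. The first lemma is the Frobenius-norm version of a rounding inequality of Pikhurko [16].

**LEMMA 9.** $d_\Pi(A,B)\le3\delta$.

*Proof.* By Birkhoff's theorem there is a random permutation $\pi$ with $\Pr(\pi(i)=k)=P_{ik}$. Let $\rho,\sigma$ be independent copies, and write $B_{\pi\sigma}=[b_{\pi(i)\sigma(j)}]$. The matrices $B_{\rho\pi}-B_{\pi\pi}$ and $B_{\rho\sigma}-B_{\pi\sigma}$ differ only in the order of their columns. Hence

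$$\|A-B_{\pi\pi}\|_F\le\|A-B_{\rho\pi}\|_F+\|B_{\rho\sigma}-A\|_F+\|A-B_{\pi\sigma}\|_F .$$

Each term on the right has mean square $\delta^2$. □

Example 2 shows that $\delta$ may be positive when $\varepsilon=0$. The next lemma confines this effect to the large entries of $P$.

**LEMMA 10.** *We have $\delta^2\le996\,\varepsilon^2+252\sum_ih_i$, where*

$$h_i=\sum_{k:\,P_{ik}\ge2/9}\ \sum_lP_{il}(b_{kl}-b_{kk})^2 .$$

*Proof.* Fix $i$, let $u$ be row $i$ of $U$, and put $\varepsilon_i=\frac12\|\partial_ug\|$. By (8), $\sum_i\varepsilon_i^2=4\varepsilon^2$. Write

$$Q=U^\top\operatorname{diag}(a_{i1},\dots,a_{in})\,U=\operatorname{diag}(q)+N,$$

where $N$ has zero diagonal, and let $\nu_l=\sum_mN_{lm}^2$. The diagonals of $Q$ and $Q^2$ give

$$q_l=\sum_jP_{jl}a_{ij},\qquad\nu_l=\sum_jP_{jl}(a_{ij}-q_l)^2\le\sum_jP_{jl}(a_{ij}-a_{ii})^2. \tag{10}$$

Now consider the cubic form

$$\tfrac12\partial_ug=(u^\top x)\,x^\top Qx-\sum_{k,l}u_kb_{kl}x_kx_l^2 .$$

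Its coefficient of $x_kx_l^2$, including the case $k=l$, is

$$R_{kl}=u_k(q_l-b_{kl})+2u_lN_{kl}. \tag{11}$$

For $k<l<m$, its coefficient of $x_kx_lx_m$ is $2M_{klm}$, where $M_{klm}=u_kN_{lm}+u_lN_{km}+u_mN_{kl}$. The definition of the norm yields

$$\|R\|_F^2+2\sum_{k<l<m}M_{klm}^2\le3\varepsilon_i^2. \tag{12}$$

When $\sum M_{klm}^2$ is expanded, the squares add up to $\frac12\sum_l\nu_l-\sum_lu_l^2\nu_l$, and the mixed terms add up to $\|Nu\|^2-\sum_lu_l^2\nu_l$. Therefore

$$\sum_l(1-4u_l^2)\nu_l\le3\varepsilon_i^2 .$$

Let $S_i$ be the sum of those $\nu_l$ with $u_l^2\ge2/9$. The factor $1-4u_l^2$ is at least $-3$ for these indices and at least $1/9$ for the others. Hence $\sum_l\nu_l\le27\varepsilon_i^2+28S_i$.

By (10)–(12), the terms of $\delta^2$ with first index $i$ add up to

$$\sum_{k,l}(R_{kl}-2u_lN_{kl})^2+\sum_l\nu_l\ \le\ 2\|R\|_F^2+9\sum_l\nu_l\ \le\ 249\,\varepsilon_i^2+252\,S_i .$$

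Summing over $i$ and using (10) once more, we get

$$\delta^2\le996\,\varepsilon^2+252\sum_{(i,l):\,P_{il}\ge2/9}\ \sum_jP_{jl}(a_{ij}-a_{ii})^2 .$$

Replacing $(A,B,U)$ with $(B,A,U^\top)$ changes neither $\delta$ nor $\varepsilon$, and it turns this inequality into the assertion. □

**THEOREM 11.** *There is an absolute constant $C$ such that the following hold for all $n$ and all symmetric $n\times n$ matrices $A,B$.*

*(a) We have*

$$d_\Pi(A,B)^2\le C\Big(d_O(A,B)^2+\sum_k\max_l\,(b_{kl}-b_{kk})^2\Big).$$

*(b) Suppose that all diagonal entries of $A$ and $B$ equal $\gamma$. Suppose also that the numbers $b_{kl}-\gamma$, $k\ne l$, are all nonnegative, all nonpositive, or all of the same absolute value. Then*

$$d_\Pi(A,B)^2\le C\,d_O(A,B)^2 .$$

*Proof.* Choose $U$ with $\varepsilon=d_O(A,B)$. Each column of $P$ has at most four entries of size $2/9$ or more, so (a) follows from Lemmas 9 and 10.

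For (b), keep the notation of the last proof. It suffices to bound $h_i$ by an absolute multiple of $\varepsilon_i^2$. Subtracting $\gamma ee^\top$ from both matrices changes neither distance, because $f_{ee^\top}=\frac12\|x\|^4$. After this and a common scaling, both diagonals vanish, and either $B\ge0$ entrywise or all off-diagonal entries of $B$ are $\pm1$.

Put $y_l=u_l^2$. Since $\nabla f_A(e_i)=0$, we have $\nabla g(u)=-\nabla f_B(u)$, and (8) gives

$$\sum_ly_l(By)_l^2\le\varepsilon_i^2. \tag{13}$$

If $B\ge0$, then $(By)_l^2\ge\frac4{81}\sum_{k:\,y_k\ge2/9}b_{kl}^2$. Hence $h_i\le\frac{81}4\varepsilon_i^2$, as required.

Now let the off-diagonal entries of $B$ be $\pm1$, and order the indices so that $y_1\ge y_2\ge\cdots$. If $y_1<2/9$, then $h_i=0$. If $y_1>7/9$, then $h_i=1-y_1$, and $|(By)_l|\ge2y_1-1>5/9$ for $l\neq1$. So (13) gives $h_i\le\frac{81}{25}\varepsilon_i^2$.

There remains the case $2/9\le y_1\le7/9$. As $h_i\le4$, we only need to show that $\varepsilon_i$ is then bounded below by a positive absolute constant. Eliminating $N_{1k}$, $q_1$ and $q_k$ from (11) gives, for $k\ne1$,

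$$u_kb_{1k}(y_1-y_k)=y_kR_{k1}-u_1u_kR_{1k}-\frac{u_k^3}{u_1}R_{11}+y_1R_{kk}.$$

As a vector indexed by $k$, each of the four terms on the right has norm at most $\|R\|_F$. By (12),

$$\sum_ky_k(y_1-y_k)^2\le48\,\varepsilon_i^2. \tag{14}$$

Suppose there were a sequence of instances in this case, of arbitrary dimensions, with $\varepsilon_i\to0$. For $k\ge5$ we have $y_1-y_k\ge\frac29-\frac15$, so (14) forces $\sum_{k\ge5}y_k\to0$. Along a subsequence, $(y_1,\dots,y_4)$, padded with zeros if necessary, converges to a probability vector. By (14), the limit is uniform on its first $s$ entries, and the bounds on $y_1$ give $s\in\{2,3,4\}$.

Along a further subsequence, the leading $s\times s$ block of $B$ is constant. By (13), all its row sums vanish. For $s=2$ and $s=4$ this is impossible, since each row sum has an odd number of terms $\pm1$. For $s=3$ it would give $b_{12}=-b_{13}=b_{23}=-b_{12}$, which is impossible too. □

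### 4.2. COUNTEREXAMPLES

The additional term in Theorem 11(a) has the right order in Example 1. There it equals $n$, while $d_O=0$ and $d_\Pi^2\ge n/4$.

In view of Corollary 3(c), one might expect a common constant diagonal to suffice for Theorem 11(b). It does not.

**EXAMPLE 3.** Use the indices $0,1,\dots,2m+1$ and put $\lambda=\sqrt m$. Both $A$ and $B$ have all diagonal entries equal to $\lambda$, and $a_{0i}=b_{0i}=i$ for $i\ge1$. In addition, $A$ has the entry $3\lambda$ at the pairs $\{1,2\},\dots,\{2m-1,2m\}$, and $B$ has it at the pairs $\{2,3\},\dots,\{2m,2m+1\}$. All other entries vanish.

Let $Z$ have the same row and column $0$, and equal $2\lambda I$ on the remaining indices. Rotate $f_Z$ by $\pi/4$ at each pair of $A$. By (4), this produces the $2\times2$ blocks of $A$. The result differs from $f_A$ by one diagonal term of norm $O(\lambda)$, and by $m$ mutually orthogonal forms of bounded norm. The latter come from the last summand in $x_0^2\,[\,i(x_i^2+x_{i+1}^2)+x_{i+1}^2]$. The same holds for $B$, so

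$$d_O(A,B)\le d_O(A,Z)+d_O(Z,B)=O(m^{1/2}).$$

Now consider $\|A-B_{\pi\pi}\|_F^2$ for a permutation $\pi$. If $\pi(0)\ne0$, then row $0$ of $B_{\pi\pi}$ has at most three nonzero entries, and this row alone contributes $\Omega(m^3)$.

So let $\pi(0)=0$. Call an index $i\ge1$ *broken* unless it lies in a pair of $A$ that $\pi$ maps onto a pair of $B$. For each $c=2,4,\dots,2m$, the symmetric difference of $\{1,\dots,c\}$ and $\pi^{-1}\{1,\dots,c+1\}$ has odd size. Unbroken indices occur in it in pairs, so it contains a broken $i$. For this $i$, the number $c+1$ lies in the closed interval between $i$ and $\pi(i)$. Hence

$$\sum_{i\text{ broken}}(|\pi(i)-i|+1)\ge m .$$

The row of each broken $i$ contributes at least $(\pi(i)-i)^2+9\lambda^2\ge\lambda(|\pi(i)-i|+1)$, except that the term $9\lambda^2$ may be absent for $i=2m+1$. The total is at least $\lambda m-9\lambda^2$. Thus $d_\Pi(A,B)=\Omega(m^{3/4})$, and $d_\Pi/d_O$ grows at least like $n^{1/4}$.

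## 5. The Maximum Clique Problem

For a graph $G$ with adjacency matrix $A_G$, the experiments in [4] use Bomze's regularization [2] of the Motzkin–Straus program [15], with $A=-2A_G-I$. Denote the corresponding quartic by $F_G$. It is remarked in [4] that much of the graph structure may be lost in the reformulation. As far as information is concerned, none is lost, even when the coordinates are forgotten.

For graphs $G,H$ of the same order, let $\operatorname{ed}(G,H)$ be the least number of edge insertions and deletions that make $G$ isomorphic to $H$.

**THEOREM 12.** *There is an absolute constant $c>0$ such that all graphs $G,H$ of the same order satisfy*

$$c\,\operatorname{ed}(G,H)\ \le\ \min_{U\text{ orthogonal}}\|F_G\circ U-F_H\|^2\ \le\ \tfrac23\operatorname{ed}(G,H).$$

*The same bounds hold for the unregularized matrices $-2A_G$ and $-2A_H$.*

*Proof.* In both cases $d_\Pi^2=8\operatorname{ed}(G,H)$, and the upper bound follows from (9). For the lower bound, apply Theorem 11(b). In the regularized case $\gamma=-1$, and the differences $b_{kl}-\gamma$ are $\pm1$. In the unregularized case $\gamma=0$, and they are nonpositive. □

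Graph isomorphism is known to reduce to orthogonal equivalence of general tensors [6]. For quartic formulations there are reductions in both directions.

**COROLLARY 13.** *Deciding whether a given rational quartic form is congruent to $f_A$, for a given rational symmetric $A$, is polynomial-time equivalent to graph isomorphism. In particular, it can be done in quasipolynomial time.*

*Proof.* By Corollary 3(c), $F_G$ and $F_H$ are congruent exactly when $G$ and $H$ are isomorphic.

Conversely, apply Theorem 8 to the given form. If it has no frame, the answer is no. Otherwise we obtain a matrix $B$, and we compute $A^\flat$ and $B^\flat$ as in the proof of Corollary 3. Each comparison involves a bounded number of algebraic numbers. By Corollary 3(b), the forms are congruent exactly when $A^\flat$ and $B^\flat$ agree up to a permutation. This is an isomorphism problem for complete graphs with coloured vertices and edges, which reduces to graph isomorphism in the standard way. The last assertion follows from Babai's quasipolynomial algorithm [1]. □

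## References

1. Babai, L. (2016), Graph isomorphism in quasipolynomial time. In: *Proceedings of the 48th ACM Symposium on Theory of Computing*, pp. 684–697.
2. Bomze, I.M. (1997), Evolution towards the maximum clique. *Journal of Global Optimization*, 10, 143–164.
3. Bomze, I.M. and de Klerk, E. (2002), Solving standard quadratic optimization problems via linear, semidefinite and copositive programming. *Journal of Global Optimization*, 24, 163–185.
4. Bomze, I.M. and Palagi, L. (2005), Quartic formulation of standard quadratic optimization problems. *Journal of Global Optimization*, 32, 181–205.
5. Boralevi, A., Draisma, J., Horobeţ, E. and Robeva, E. (2017), Orthogonal and unitary tensor decomposition from an algebraic perspective. *Israel Journal of Mathematics*, 222, 223–260.
6. Chen, Z., Grochow, J.A., Qiao, Y., Tang, G. and Zhang, C. (2024), On the complexity of isomorphism problems for tensors, groups, and polynomials III: actions by classical groups. In: *15th Innovations in Theoretical Computer Science Conference*.
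7. Cowin, S.C. and Mehrabadi, M.M. (1987), On the identification of material symmetry for anisotropic elastic materials. *Quarterly Journal of Mechanics and Applied Mathematics*, 40, 451–476.
8. Darboux, G. (1878), Mémoire sur les équations différentielles algébriques du premier ordre et du premier degré. *Bulletin des Sciences Mathématiques et Astronomiques*, 2nd series, vol. 2.
9. Ding, L. and Wright, S.J. (2023), On squared-variable formulations. arXiv:2310.01784.
10. Helmer, M., Hong, D. and Hong, H. (2026), Certificate for orthogonal equivalence of real polynomials by polynomial-weighted principal component analysis. arXiv:2601.06148.
11. Humphreys, J.E. (1990), *Reflection Groups and Coxeter Groups*. Cambridge University Press.
12. Levin, E., Kileel, J. and Boumal, N. (2022), The effect of smooth parametrizations on nonconvex optimization landscapes. arXiv:2207.03512.
13. Li, Q., McKenzie, D. and Yin, W. (2021), From the simplex to the sphere: faster constrained optimization using the Hadamard parametrization. arXiv:2112.05273.
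14. Lovász, L. (1986), *An Algorithmic Theory of Numbers, Graphs and Convexity*. SIAM, Philadelphia.
15. Motzkin, T.S. and Straus, E.G. (1965), Maxima for graphs and a new proof of a theorem of Turán. *Canadian Journal of Mathematics*, 17, 533–540.
16. Pikhurko, O. (2010), An analytic approach to stability. *Discrete Mathematics*, 310, 2951–2964.
17. Shemesh, D. (1984), Common eigenvectors of two matrices. *Linear Algebra and its Applications*, 62, 11–18.
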